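# Sharp relaxation time of the Albert–Chib sampler for ordinal probit regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence rate of the Albert–Chib Gibbs sampler for Bayesian ordinal probit regression with unknown cutpoints. Consider $n$ observations in $K$ categories, with both end categories observed and every interior category observed at least twice. For any design $X$ and coefficient prior $N(0,Q^{-1})$, the relaxation time is $O(nK(1+\Lambda))$, where $\Lambda=\lambda_{\max}(XQ^{-1}X^\top)$. This bound is attained up to a universal constant. If $\Lambda$ is bounded, the relaxation time has order $nK$ on every dataset with balanced categories. Under a flat prior, the sampler has a positive spectral gap whenever the posterior is proper.

## 1 Introduction

Ordinal probit regression explains an ordered label by cutting a latent Gaussian score at unknown cutpoints. It is used for ratings and grades (Johnson and Albert, 1999), Gaussian process learning (Chu and Ghahramani, 2005) and collaborative filtering (Paquet et al., 2012). The classical method for sampling its posterior is the data augmentation algorithm of Albert and Chib (1993).

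For binary labels, the convergence of this algorithm is well understood. Roy and Hobert (2007) proved geometric ergodicity under a flat prior, and Chakraborty and Khare (2017) did so under Gaussian priors. Qin and Hobert (2019) studied large samples and dimensions, and Johndrow et al. (2019) studied imbalanced labels. Lee and Zhang (2024) and Ascolani and Zanella (2025) obtained nonasymptotic mixing bounds. In these works the only cutpoint is fixed at zero.

Other results concern Gibbs samplers for log-concave distributions. Ascolani et al. (2024) proved entropy contraction when the nonsmooth part of the potential separates over the updated blocks. Laddha and Vempala (2021) and Narayanan and Srivastava (2022) gave polynomial bounds for single-coordinate updates on convex bodies. Caputo et al. (2020) obtained sharp results for ordered points on an interval, where an explicit eigenfunction is available. These results do not cover the ordinal sampler. Its blocks are coupled by hard constraints, and its latent variables have different means that change at each step.

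In practice, unknown cutpoints slow the algorithm severely. Cowles (1996) documented this and proposed updating the cutpoints with the latent variables integrated out. Nandram and Chen (1996) and Liu and Sabatti (2000) proposed other remedies, and the difficulty persists in current applications (Sørensen and McCormick, 2026).

Theory for the ordinal case is scarce. The closest work is Kamatani (2014), which shows that data augmentation for a cumulative-link model of fixed dimension degenerates as the sample size grows. We know of no earlier upper bound on the relaxation time of the ordinal sampler, and no proof that it is finite. In this paper we give matching upper and lower bounds.

The main difficulty is that the step size of a cutpoint depends on the state and can be arbitrarily small. We write a test function as the divergence of a vector field and split the field into coefficients, odd cutpoints and even cutpoints. Each part is controlled by a partial update of the sampler. A new Hardy-type inequality then compares the step sizes with the curvature of the likelihood. The divergence representation is the standard Bochner method (see Kolesnikov and Milman, 2017), and smoothing by a Markov operator follows Ledoux (1994). We also use curvature bounds for the ordinal likelihood from Fu and Yang (2026).

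We make three contributions.

**Upper Bound:** The relaxation time is $O(nK(1+\Lambda))$, with no logarithmic factors, no restriction on the dimension and no assumption that the model is correct.

**Matching Lower Bounds:** This order is attained for all $n$, $K\le n/2$ and $\Lambda$. For bounded $\Lambda$, it is attained by every dataset with balanced categories.

**Diffuse Priors:** Posterior propriety suffices for a spectral gap under a flat prior. For Gaussian designs and fixed $K$, the relaxation time has order $n$, even when the dimension is a small multiple of $n$.

Section 2 defines the model and the sampler. Section 3 states the assumptions and results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Problem Formulation

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $x_+=\max(x,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For a probability measure $\pi$, the inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$. Positive constants $c,C$ are universal unless a dependence is stated.

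### 2.2 Bayesian Ordinal Probit Model

The data are labels $y_1,\dots,y_n\in\{1,\dots,K\}$ and a matrix $X\in\mathbb R^{n\times p}$ with rows $x_i^\top$. Put $I_k=\{i:y_i=k\}$ and let $n_k$ be its size. The model is
$$
\mathbb P(y_i=k)=\Phi(\gamma_k-x_i^\top\beta)-\Phi(\gamma_{k-1}-x_i^\top\beta),\qquad -\infty=\gamma_0<\gamma_1<\dots<\gamma_K=\infty. \tag{1}
$$

We treat both common parametrizations. In the *free* version, $K\ge2$ and the unknown cutpoints are indexed by $J=\{1,\dots,K-1\}$. In the *anchored* version, $K\ge3$, $\gamma_1=0$ and $J=\{2,\dots,K-1\}$. Write $\gamma=(\gamma_k)_{k\in J}$ and $\theta=(\beta,\gamma)$. Let $\Theta$ be the open convex cone of parameters with strictly ordered cutpoints.

The prior density on $\Theta$ is proportional to $\exp(-\beta^\top Q\beta/2)$, where $Q\succeq0$. Thus the cutpoint prior is flat, and $Q=0$ gives the fully flat prior. Introduce latent scores $z\in\mathbb R^n$ and set
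$$
\mathcal C=\{(\theta,z):\theta\in\Theta,\ \gamma_{y_i-1}<z_i<\gamma_{y_i}\text{ for all }i\},\qquad R^2=|z-X\beta|^2+\beta^\top Q\beta .
$$
The augmented posterior $\Pi$ has density proportional to $e^{-R^2/2}$ on the convex cone $\mathcal C$. Its $\theta$-marginal is the posterior $\pi$, which is log-concave by Prékopa's theorem. Expectations are under $\Pi$ unless stated otherwise.

### 2.3 Sampling Procedure

Put $S=X^\top X+Q$. When every category is observed, $\beta$ and the cutpoints are mutually independent given $z$. The sampler then has the following form.

> **Algorithm 1: Albert–Chib Sampler (one iteration)**
>
> 1. **Latent step.** Independently draw each $z_i$ from $N(x_i^\top\beta,1)$ conditioned on $(\gamma_{y_i-1},\gamma_{y_i})$.
> 2. **Parameter step.** Draw $\beta\sim N(S^{-1}X^\top z,S^{-1})$. Independently for $k\in J$, draw $\gamma_k$ uniformly between $\max_{i\in I_k}z_i$ and $\min_{i\in I_{k+1}}z_i$.

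Its Markov operator $Pf=\mathbb E[\mathbb E(f\mid z)\mid\theta]$ is a positive semidefinite self-adjoint contraction on $L^2(\pi)$. The Dirichlet form and relaxation time are
$$
\mathcal E(f)=\langle f,(I-P)f\rangle_\pi=\mathbb E\operatorname{Var}(f\mid z),\qquad T_{\rm rel}=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}_\pi f}{\mathcal E(f)}. \tag{2}
$$
The spectral gap is $1/T_{\rm rel}$.

## 3 Main Results

### 3.1 Assumptions and Condition Numbers

We use two conditions.

**C1.** $n_1,n_K\ge1$, and $n_k\ge2$ for $1<k<K$.

**C2.** The posterior is proper.

**Remark 3.1 (Interpretation of C1).** Condition C1 allows arbitrarily unbalanced categories and as many as $n/2+1$ of them. Unobserved categories are normally dropped. The real restriction is that no interior category is observed exactly once.

**Remark 3.2 (Interpretation of C2).** Under C1, condition C2 holds if and only if $S\succ0$ and there is a finite $\kappa_0\ge1$ with
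$$
\beta^\top S\beta\le\kappa_0R^2\quad\text{on }\mathcal C; \tag{3}
$$
see Supplement A.1. We let $\kappa_0$ denote the smallest such constant. Condition C2 is automatic if $Q\succ0$. For $Q=0$, the constant $\kappa_0$ measures how close the data are to being separable.

Put $\Lambda=\lambda_{\max}(XQ^{-1}X^\top)$, with $\Lambda=\infty$ if $Q$ is singular. Then $\kappa_0\le1+\Lambda$. Let $\kappa_1$ be the Poincaré constant of the posterior, that is, the smallest constant with
$$
\operatorname{Var}_\pi f\le\kappa_1\,\mathbb E\big[\nabla_\beta f^\top S^{-1}\nabla_\beta f+|\nabla_\gamma f|^2\big]
$$
for smooth $f\in L^2(\pi)$. It is finite because $\pi$ is log-concave (Bobkov, 1999). Define
$$
\kappa=\kappa_0+\min\{\kappa_1,\,1+\Lambda\}\le2(1+\Lambda).
$$

### 3.2 Convergence Rates

**Theorem 3.3 (Upper Bound).** *Under C1–C2, in both parametrizations,*
$$
T_{\rm rel}\le C\,nK\kappa .
$$
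*In particular, $T_{\rm rel}\le C\,nK(1+\Lambda)$ when $Q\succ0$.*

*Proof.* See Supplement A. ∎

Since $\kappa<\infty$, the sampler is geometrically ergodic in $L^2(\pi)$ under C1–C2. By the spectral theorem, an initial law $\nu$ satisfies
$$
\|\nu P^t-\pi\|_{\rm TV}\le\tfrac12\sqrt{\chi^2(\nu\,\|\,\pi)}\;e^{-t/(CnK\kappa)} .
$$
Every $f\in L^2(\pi)$ also has integrated autocorrelation time at most $2T_{\rm rel}-1$.

**Theorem 3.4 (Lower Bounds).**

*(i) Assume C1–C2, $\kappa_0\le B$, and $n_k\ge\varepsilon n/K$ for all $k$. In both parametrizations,*
$$
T_{\rm rel}\ge c(\varepsilon,B)\,nK .
$$

*(ii) Let $2\le K\le n/2$ and $\Lambda\in(0,\infty)$. In the free parametrization there are a dataset satisfying C1 and a Gaussian prior, with this value of $\Lambda$, such that*
$$
T_{\rm rel}\ge c\,nK(1+\Lambda).
$$

*Proof.* See Supplement B. ∎

**Remark 3.5 (Interpretation of the rates).** In the free parametrization, the worst-case relaxation time has exact order $nK(1+\Lambda)$. The example in part (ii) has an intercept confounded with the cutpoints. When $\Lambda$ is bounded, as under a $g$-prior with bounded $g$, the order is $nK$ for every balanced dataset, whatever the design and dimension.

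The slow direction is an average of order $K$ cutpoints. Its posterior variance is at least of order $1/n$, while its mean squared step is at most of order $1/(n^2K)$.

**Remark 3.6 (Comparison with binary probit regression).** For binary labels and a fixed cutpoint, Ascolani and Zanella (2025) obtain mixing in order $1+\Lambda$ steps, up to a logarithmic dependence on the start and the accuracy. Unknown cutpoints therefore multiply this worst-case scale by $nK$. The degeneracy found by Kamatani (2014) anticipates the fixed-dimensional case of Theorem 3.4(i), which allows both $p$ and $K$ to grow.

### 3.3 Random Designs and Diffuse Priors

For a diffuse prior, $\Lambda$ is large or infinite. The constant $\kappa$ can nevertheless remain bounded.

**Theorem 3.7 (Gaussian Designs).** *Use the free parametrization. Fix $K$, $B$ and ordered cutpoints $\gamma^*$. Let the observations be independent, with $x_i\sim N(0,I_p)$ and $y_i$ drawn from (1) at $(\beta^*,\gamma^*)$, where $|\beta^*|\le B$. There are $c,C>0$, depending only on $(K,B,\gamma^*)$, with the following property. If $1\le p\le cn$, then with probability at least $1-Ce^{-cn}$, for every $Q\succeq0$, conditions C1–C2 hold and*
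$$
cn\le T_{\rm rel}\le Cn .
$$

*Proof.* See Supplement C.1. ∎

### 3.4 Collapsed Sampler

The idealized form of the remedy of Cowles (1996) draws $\gamma$ exactly from $\pi(\gamma\mid\beta)$, then $z$ given $\theta$, then $\beta$ given $z$. Let $T_{\rm col}$ be the relaxation time of the resulting chain on $\beta$. A standard argument shows that the binary rate carries over.

**Proposition 3.8.** *Under C1, if $Q\succ0$, then $T_{\rm col}\le1+\Lambda$.*

*Proof.* See Supplement C.2. ∎

For balanced categories and bounded $\Lambda$, collapsing therefore reduces the relaxation time by a factor of exact order $nK$. This comparison counts iterations and ignores the cost of the exact cutpoint draw.

## 4 Discussion

We have identified the order of the relaxation time of the ordinal Albert–Chib sampler in the worst case, on balanced datasets with bounded $\Lambda$, and under Gaussian designs.

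Three questions remain. First, our Hardy-type inequality fails for an interior category with a single observation, and we do not know whether Theorem 3.3 extends to that case. Second, the proof uses the scaling symmetry of a centered Gaussian coefficient prior and a flat cutpoint prior. Other priors and links need further work. Third, an entropy contraction bound would improve the dependence on the initial distribution.

## References

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* 88, 669–679.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1903–1921.

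Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Caputo, P., Labbé, C. and Lacoin, H. (2020). Mixing time of the adjacent walk on the simplex. *Ann. Probab.* 48, 2449–2493.

Chakraborty, S. and Khare, K. (2017). Convergence properties of Gibbs samplers for Bayesian probit regression with proper priors. *Electron. J. Stat.* 11, 177–210.

Chu, W. and Ghahramani, Z. (2005). Gaussian processes for ordinal regression. *J. Mach. Learn. Res.* 6, 1019–1041.

Cowles, M. K. (1996). Accelerating Monte Carlo Markov chain convergence for cumulative-link generalized linear models. *Stat. Comput.* 6, 101–111.

Fu, R. and Yang, Y. (2026). High-dimensional transfer learning with unaligned ordinal responses. arXiv:2611.20411.

Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. *J. Amer. Statist. Assoc.* 114, 1394–1403.

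Johnson, V. E. and Albert, J. H. (1999). *Ordinal Data Modeling*. Springer.

Kamatani, K. (2014). Local degeneracy of Markov chain Monte Carlo methods. *ESAIM Probab. Stat.* 18, 713–725.

Kolesnikov, A. V. and Milman, E. (2017). Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.* 27, 1680–1702.

Laddha, A. and Vempala, S. (2021). Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. *Symposium on Computational Geometry*.

Ledoux, M. (1994). A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.* 121, 951–959.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Liu, J. S. and Sabatti, C. (2000). Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. *Biometrika* 87, 353–369.

Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177, 1–43.

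Nandram, B. and Chen, M.-H. (1996). Reparameterizing the generalized linear model to accelerate Gibbs sampler convergence. *J. Stat. Comput. Simul.* 54, 129–144.

Narayanan, H. and Srivastava, P. (2022). On the mixing time of coordinate hit-and-run. *Combin. Probab. Comput.* 31, 320–332.

Paquet, U., Thomson, B. and Winther, O. (2012). A hierarchical model for ordinal matrix factorization. *Stat. Comput.* 22, 945–957.

Qin, Q. and Hobert, J. P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. *Ann. Statist.* 47, 2320–2347.

Roy, V. and Hobert, J. P. (2007). Convergence rates and asymptotic standard errors for Markov chain Monte Carlo algorithms for Bayesian probit regression. *J. R. Stat. Soc. B* 69, 607–623.

Sørensen, Ø. and McCormick, E. M. (2026). A hybrid NUTS-Gibbs sampler with state space marginalization for estimation of dynamic structural equation models with binomial outcomes. arXiv:2603.29647.

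---

# Supplementary Material

## A Proof of Theorem 3.3

### A.1 Normalization

Suppose $S\succ0$ and (3) holds. Choose one index $i_k$ from each $I_k$. On $\mathcal C$, the cutpoint $\gamma_k$ lies between $z_{i_k}$ and $z_{i_{k+1}}$, so $|\gamma|^2\le2|z|^2$. Together with $|z|\le R+|X\beta|$, this gives
$$
|X\beta|^2\le\kappa_0R^2,\qquad |z|^2\le4\kappa_0R^2,\qquad \beta^\top S\beta+|\gamma|^2\le9\kappa_0R^2. \tag{A.1}
$$
Hence $e^{-R^2/2}$ has Gaussian decay on $\mathcal C$, and the posterior is proper.

Conversely, suppose $S$ is singular or no finite $\kappa_0$ exists. By homogeneity and compactness, $R$ then vanishes at a nonzero point $\xi$ of the closure of $\mathcal C$. Translation by $t\xi$, $t>0$, maps $\mathcal C$ into itself and preserves $R$, so the total mass is infinite. This proves Remark 3.2.

Decompose $\beta$ into its component in $\ker X$ and its $S$-orthogonal component. These are also $Q$-orthogonal. The first is therefore independent of all other variables under $\Pi$, and it is redrawn exactly at each iteration. Removing it preserves $T_{\rm rel}$ and does not increase $\kappa_0$, $\kappa_1$ or $\Lambda$. After a linear change of the remaining coefficients, we may assume in Supplements A and B that
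$$
p\le n,\qquad S=I,
$$
where $p=0$ is allowed. The cone $\mathcal C$ then has dimension $N\le3n$. Since $R$ is positive and homogeneous of degree one on $\mathcal C$, polar coordinates give
$$
R^2\sim\chi^2_N,\qquad R\text{ is independent of }(\theta,z)/R. \tag{A.2}
$$

### A.2 Curvature of the Likelihood

Let $-\infty\le a<b\le\infty$, with at least one endpoint finite. Let $Z$ be standard normal conditioned on $(a,b)$. Its endpoint densities and mean are
$$
r=\frac{\varphi(a)}{\Phi(b)-\Phi(a)},\qquad s=\frac{\varphi(b)}{\Phi(b)-\Phi(a)},\qquad m=r-s.
$$
Put $d^-=r(m-a)$ and $d^+=s(b-m)$, interpreted as zero at an infinite endpoint. Put $\rho^-=a_+$ and $\rho^+=(-b)_+$. At most one of $\rho^\pm$ is nonzero, and their sum is the distance from $0$ to $(a,b)$.

The Hessian in the next lemma, and the bounds $d^-+d^+\le1$ and $rs\le D^{-2}$, appear in Lemma B.1 of Fu and Yang (2026) and its proof. We include the short derivations.

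**Lemma A.1.** *Let $G(a,b)=-\log\{\Phi(b)-\Phi(a)\}$.*

*(i) We have $\nabla G=(r,-s)$. The Hessian form in direction $(v,w)$ is*
$$
rs(w-v)^2+d^-v^2+d^+w^2,
$$
*where $d^\pm\ge0$ and $d^-+d^+=1-\operatorname{Var}Z$.*

*(ii) If $D=b-a<\infty$, then $rs\le D^{-2}$ and $D^{-1}\le s+1+|m|$.*

*(iii) We have $(s-r)_+\le\sqrt{d^+}+\rho^+$ and $(r-s)_+\le\sqrt{d^-}+\rho^-$. Also $d^+\ge\frac12e^{-b_+^2/2}$ and $d^-\ge\frac12e^{-(-a)_+^2/2}$.*

*Proof.* Differentiation gives $G_{aa}=r(r-a)=rs+d^-$, $G_{bb}=s(s+b)=rs+d^+$ and $G_{ab}=-rs$. Integration by parts gives $\operatorname{Var}Z=1+ra-sb-m^2$. This proves (i).

Log-concavity of $\varphi$ and Jensen's inequality give $\Phi(b)-\Phi(a)\ge D\sqrt{\varphi(a)\varphi(b)}$, so $rs\le D^{-2}$. The density of $Z$ equals $1/D$ somewhere in $(a,b)$. Its total variation on this interval is $\mathbb E|Z|\le1+|m|$. This proves (ii).

For (iii), suppose $s>r$, so that $m<0$. The number $|m|-\rho^+=\min(b,0)-m$ is nonnegative and is at most both $s$ and $b-m$. Its square is therefore at most $d^+$. Next, for finite $b$ the density of $Z$ is bounded by $M=se^{b_+^2/2}$. Hence $b-m=\mathbb E(b-Z)\ge1/(2M)$, which gives the lower bound on $d^+$. The other two claims follow by reflection. ∎

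Attach the index $i$ to these quantities at $a_i=\gamma_{y_i-1}-x_i^\top\beta$ and $b_i=\gamma_{y_i}-x_i^\top\beta$. The posterior is proportional to $e^{-V}$, where
$$
V(\theta)=\tfrac12\beta^\top Q\beta+\sum_iG(a_i,b_i).
$$
Write $\partial_k=\partial/\partial\gamma_k$ and $D_k=\gamma_k-\gamma_{k-1}$. Then
$$
\partial_kV=B_k-A_k,\qquad A_k=\sum_{i\in I_k}s_i,\qquad B_k=\sum_{i\in I_{k+1}}r_i .
$$

For a direction $u=(u_\beta,(u_k)_{k\in J})$, set $u_k=0$ for $k\notin J$. For $i\in I_k$, define
$$
H_i=r_is_i(u_k-u_{k-1})^2+d_i^-u_{k-1}^2+d_i^+u_k^2,\qquad e_i=\sqrt{H_i}+\rho_i^-|u_{k-1}|+\rho_i^+|u_k|.
$$
Put $H(u)=\sum_iH_i$ and $e(u)=\sum_ie_i$. Thus $H(u)$ is the Hessian form of $V$ in the cutpoint part of $u$, and $H(u)\le e(u)^2$. Lemma A.1(i) and the triangle inequality for the Hessian form give
$$
\nabla_\beta^2V\preceq I,\qquad u_\beta^\top Qu_\beta\le u^\top\nabla^2Vu,\qquad H(u)\le2u^\top\nabla^2Vu+2|u_\beta|^2. \tag{A.3}
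$$

**Lemma A.2.** *For every $k$ and $i\in I_k$,*
$$
|s_iu_k-r_iu_{k-1}|\le2e_i. \tag{A.4}
$$
*For every $k\in J$,*
$$
\Big(\sum_{i\in I_k}r_is_i\Big)^{1/2}|u_k|\le\frac1{\sqrt2}A_k|u_k|+3e(u). \tag{A.5}
$$

*Proof.* The left side of (A.4) is at most
$$
\min(r_i,s_i)|u_k-u_{k-1}|+(s_i-r_i)_+|u_k|+(r_i-s_i)_+|u_{k-1}|.
$$
The first term is at most $\sqrt{H_i}$. At most one of the other two is nonzero, and it is at most $e_i$ by Lemma A.1(iii). This proves (A.4). With $\mu=\min(|u_{k-1}|,|u_k|)$, we also have
$$
|m_i|\mu\le e_i,\qquad (d_i^-+d_i^+)\mu^2\le e_i^2. \tag{A.6}
$$

Inequality (A.5) is trivial for $k=1$, where $r_i=0$. Let $1<k<K$, and take all sums over $I_k$. Since $|u_k|\le|u_k-u_{k-1}|+\mu$, it suffices to prove
$$
\Big(\sum r_is_i\Big)^{1/2}\mu\le 2^{-1/2}A_k|u_k|+2e(u).
$$

If $D_k\le1$, then $\operatorname{Var}Z_i\le1/4$, so $\mu\le2e_i/\sqrt3$ by (A.6). Lemma A.1(ii) and $n_k\ge2$ give
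$$
\Big(\sum r_is_i\Big)^{1/2}\mu\le\frac1{\sqrt{n_k}}\cdot\frac{n_k\mu}{D_k}\le\frac1{\sqrt2}\Big\{A_k\mu+\sum(1+|m_i|)\mu\Big\}\le\frac{A_k|u_k|}{\sqrt2}+2e(u).
$$

If $D_k>1$, put $t_i=\min(r_i,s_i)$. Then $t_i\le t_iD_k\le d_i^-+d_i^+\le1$. Consequently
$$
r_is_i=t_i^2+t_i|m_i|\le\tfrac32(d_i^-+d_i^+)+\tfrac12m_i^2 .
$$
By (A.6), $r_is_i\mu^2\le2e_i^2$. Summing over $i$ finishes the proof. ∎

### A.3 A Hardy-Type Inequality

For a coordinate $j$ of $\theta$, let $\delta_jg=g\,\partial_jV-\partial_jg$. This is the adjoint of $\partial_j$ in $L^2(\pi)$. For a set $L$ of coordinates and a vector field $u$, put $\delta_Lu=\sum_{j\in L}\delta_ju_j$. We write $\delta u$ when $L$ contains all coordinates.

For $u\in C_c^\infty(\Theta)$, the relation $\partial_j\delta_l=\delta_l\partial_j+\partial_{jl}V$ and two integrations by parts give
$$
\|\delta_Lu\|_\pi^2=\mathbb E\sum_{j,l\in L}\big(u_ju_l\,\partial_{jl}V+\partial_ju_l\,\partial_lu_j\big). \tag{A.7}
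$$

For $k\in J$, the distances from $\gamma_k$ to its neighboring latent scores are
$$
U_k=\gamma_k-\max_{i\in I_k}z_i,\qquad U_k'=\min_{i\in I_{k+1}}z_i-\gamma_k.
$$
They are independent given $\theta$. Define
$$
\alpha_k=\mathbb E(U_k\mid\theta),\qquad \alpha_k'=\mathbb E(U_k'\mid\theta),\qquad w_k=\alpha_k^{-2}+\alpha_k'^{-2}.
$$
The next lemma controls the weight $w_k$, which is large where the cutpoint has little room to move.

**Lemma A.3.** *For every vector field $u\in C_c^\infty(\Theta)$ and every $k\in J$,*
$$
\mathbb E[w_ku_k^2]\le Cn\,\mathbb E\big[H(u)+\kappa_0|\nabla u|^2\big].
$$

*Proof.* Put $\Delta^2=\mathbb E|\nabla u|^2$.

*Step 1: bounding $e(u)$.* Define
$$
h^2=\sum_i\big(\mathbf 1\{a_i>0\}u_{y_i-1}^2+\mathbf 1\{b_i<0\}u_{y_i}^2\big).
$$
Lemma A.1(iii) gives $h^2\le2H(u)$. On $\mathcal C$ we have $\rho_i^-+\rho_i^+\le|z_i-x_i^\top\beta|$. Thus Cauchy–Schwarz gives
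$$
e(u)\le\sqrt{nH(u)}+Rh.
$$

For a bounded function $g$ with bounded derivative, integration by parts against the $\chi_N$ density gives $\mathbb E[R^2g(R)^2]=N\mathbb Eg^2+2\mathbb E[Rgg']$. Hence
$$
\mathbb E[R^2g^2]\le2N\,\mathbb Eg^2+4\,\mathbb Eg'^2 .
$$
By (A.2), we may apply this along each ray of $\mathcal C$ to each term of $h^2$. The indicators are constant along rays. By (A.1), the squared derivative of $u_j$ with respect to $R$ is at most $9\kappa_0|\nabla u_j|^2$. At most $n$ indicators are nonzero, so
$$
\mathbb E[R^2h^2]\le2N\,\mathbb Eh^2+36n\kappa_0\Delta^2 .
$$
It follows that
$$
\|e(u)\|_\pi^2\le Cn\{\mathbb EH(u)+\kappa_0\Delta^2\}. \tag{A.8}
$$

*Step 2: bounding $A_ku_k$ and $B_ku_k$.* Let $L$ consist of the cutpoints $k,\dots,K-1$. Grouping terms by observation gives
$$
\delta_Lu=-A_ku_k-\sum_{i:\,y_i>k}(s_iu_{y_i}-r_iu_{y_i-1})-\sum_{j\in L}\partial_ju_j .
$$
By (A.4),
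$$
\|A_ku_k\|_\pi\le\|\delta_Lu\|_\pi+2\|e(u)\|_\pi+\sqrt K\Delta .
$$
On the other hand, Lemma A.1(i) gives
$$
\sum_{j,l\in L}u_ju_l\,\partial_{jl}V\le H(u)+u_k^2\sum_{i\in I_k}r_is_i .
$$
So (A.7) and (A.5) imply
$$
\|\delta_Lu\|_\pi\le2^{-1/2}\|A_ku_k\|_\pi+4\|e(u)\|_\pi+\Delta .
$$
All these norms are finite because $u$ has compact support. Since $2^{-1/2}<1$, we can absorb the first term.

Also, (A.4) gives $|B_ku_k|\le|A_{k+1}u_{k+1}|+2e(u)$, where $A_K=0$. We conclude that
$$
\|A_ku_k\|_\pi+\|B_ku_k\|_\pi\le C\big(\|e(u)\|_\pi+\sqrt K\Delta\big). \tag{A.9}
$$

*Step 3: passing to $w_k$.* For $t\in(\gamma_{k-1},\gamma_{k+1})$, define
$$
F(t)=\prod_{i\in I_k}\{\Phi(t-x_i^\top\beta)-\Phi(a_i)\},\qquad \widetilde F(t)=\prod_{i\in I_{k+1}}\{\Phi(b_i)-\Phi(t-x_i^\top\beta)\}. \tag{A.10}
$$
Neither function depends on $\gamma_k$. Since $\alpha_k=F(\gamma_k)^{-1}\int_{\gamma_{k-1}}^{\gamma_k}F$, we have $\partial_k\alpha_k=1-A_k\alpha_k$. Equivalently, $\alpha_k^{-2}=A_k/\alpha_k-\partial_k(1/\alpha_k)$. Integration by parts and $B_k\ge0$ give
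$$
\mathbb E\frac{u_k^2}{\alpha_k^2}=\mathbb E\frac{(2A_k-B_k)u_k^2+2u_k\partial_ku_k}{\alpha_k}\le2\Big\|\frac{u_k}{\alpha_k}\Big\|_\pi\big(\|A_ku_k\|_\pi+\Delta\big).
$$
Thus $\|u_k/\alpha_k\|_\pi\le2\|A_ku_k\|_\pi+2\Delta$. The reflected argument gives $\|u_k/\alpha_k'\|_\pi\le2\|B_ku_k\|_\pi+2\Delta$. Combine these bounds with (A.8), (A.9) and $K\le n$. ∎

### A.4 Smoothing by Partial Updates

Fix $k\in J$ and all parameters except $\gamma_k=x$. Let $q_x$ be the density of the new value of this cutpoint after one iteration.

**Lemma A.4.** *For each $v\in(\gamma_{k-1},\gamma_{k+1})$, the map $x\mapsto q_x(v)$ is locally absolutely continuous. Moreover,*
$$
\int\partial_xq_x(v)\,dv=0,\qquad \int\frac{(\partial_xq_x(v))^2}{q_x(v)}\,dv\le Cw_k .
$$

*Proof.* Drop the index $k$ and take expectations given $\theta$. The functions in (A.10) are log-concave, and
$$
\mathbb P(U>t)=F(x-t)/F(x),\qquad \mathbb P(U'>t)=\widetilde F(x+t)/\widetilde F(x).
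$$
So $U$ and $U'$ have nondecreasing hazard rates, with initial values $A$ and $B$. In particular $A\le1/\alpha$ and $B\le1/\alpha'$.

The new cutpoint is uniform on $(x-U,x+U')$. Therefore
$$
q_x(v)=\frac1{F(x)\widetilde F(x)}\int_{a<\min(x,v)}\int_{b>\max(x,v)}\frac{F'(a)\,|\widetilde F'(b)|}{b-a}\,db\,da .
$$
The double integral is finite at $x=v$, and it is an indefinite integral in $x$ on either side of $v$. This gives local absolute continuity.

For $t>0$, put $\eta(t)=\mathbb E[\mathbf 1\{U'>t\}/U']$ and $\widetilde\eta(t)=\mathbb E[\mathbf 1\{U>t\}/U]$. Both functions integrate to one. Differentiation at fixed $v$ gives
$$
\partial_xq_x(v)=(B-A)q_x(v)+\begin{cases}A\,\eta(v-x),&v>x,\\-B\,\widetilde\eta(x-v),&v<x.\end{cases}
$$
This integrates to zero. Since $(B-A)^2\le w$, by symmetry it remains to show
$$
A^2\int_{t>0}\frac{\eta(t)^2}{q_x(x+t)}\,dt\le Cw,\qquad\text{where}\quad q_x(x+t)=\mathbb E\frac{\mathbf 1\{U'>t\}}{U+U'} .
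$$

For $t>\alpha'/2$, Jensen's inequality in $U$ gives $q_x(x+t)\ge\eta(t)/(1+2\alpha/\alpha')$. This range contributes at most $1+2\alpha/\alpha'$ to the integral.

For $t\le\alpha'/2$, let $\lambda$ be the hazard rate of $U'$. Monotonicity gives $\alpha'\le t+1/\lambda(t)$, so $\lambda(t)\le2/\alpha'$. On this range the density of $U'$ is therefore at most $2/\alpha'$, and $\mathbb P(U'>t)\ge e^{-1}$. Consequently
$$
\eta(t)\le\frac2{\alpha'}\Big(1+\log\frac{\alpha'}{2t}\Big),\qquad q_x(x+t)\ge\frac{\mathbb P(U'>t)^2}{\mathbb E(U+U')}\ge\frac{e^{-2}}{\alpha+\alpha'},
$$
where the second bound uses Cauchy–Schwarz. This range contributes at most $10e^2(1+\alpha/\alpha')$.

Finally, $A^2(1+\alpha/\alpha')\le\alpha^{-2}+(\alpha\alpha')^{-1}\le2w$. ∎

For a vector field $u$, define
$$
\mathcal N(u)=\mathbb E\big[H(u)+|u_\beta|^2+\kappa_0|\nabla u|^2\big].
$$

**Lemma A.5.** *For every bounded $f$ and every $u\in C_c^\infty(\Theta)$,*
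$$
\langle f,\delta u\rangle_\pi^2\le CnK\,\mathcal E(f)\,\mathcal N(u).
$$

*Proof.* Divide the coordinates into three blocks: the coefficients, the odd cutpoints and the even cutpoints. For a block $L$, let $P_L$ draw $z$ given $\theta$ and then redraw only the coordinates in $L$. This is a positive semidefinite self-adjoint contraction. Its Dirichlet form is $\mathbb E\operatorname{Var}(f\mid z,\theta_{L^c})\le\mathcal E(f)$.

Let $\sigma_L^2=P_Lf^2-(P_Lf)^2$. The spectral theorem gives
$$
\|f-P_Lf\|_\pi^2\le\mathcal E(f),\qquad \mathbb E\sigma_L^2\le2\mathcal E(f). \tag{A.11}
$$
We show below that $P_Lf$ has locally bounded weak derivatives in the coordinates of $L$. Thus
$$
\langle f,\delta_Lu\rangle_\pi=\langle f-P_Lf,\delta_Lu\rangle_\pi+\mathbb E\sum_{j\in L}u_j\,\partial_jP_Lf. \tag{A.12}
$$

*The coefficient block.* Put $g=\mathbb E(f\mid z,\gamma)$. Then $\nabla_\beta P_Lf=X^\top\operatorname{Cov}(z,g\mid\theta)$. Given $\theta$, the $z_i$ are independent with variances at most one. Since $X^\top X\preceq I$, we get
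$$
|\nabla_\beta P_Lf|^2\le\operatorname{Var}(g\mid\theta)\le\sigma_L^2 .
$$
By (A.7) and (A.3), $\|\delta_Lu\|_\pi^2\le\mathcal N(u)$. Hence (A.11) and (A.12) give $\langle f,\delta_Lu\rangle_\pi^2\le C\mathcal E(f)\mathcal N(u)$.

*A cutpoint block.* Cutpoints of equal parity use disjoint groups of latent scores. So $P_L(\theta,\cdot)$ is a product of the densities in Lemma A.4, and each factor depends on only one coordinate in $L$. By that lemma and Fubini's theorem,
$$
\partial_kP_Lf(\theta)=\int f\,\zeta_k\,dP_L(\theta,\cdot),\qquad k\in L,
$$
where the scores $\zeta_k$ are independent, centered, and have variances at most $Cw_k$. Bessel's inequality gives
$$
\sum_{k\in L}\frac{(\partial_kP_Lf)^2}{w_k}\le C\sigma_L^2 .
$$

For distinct $j,l\in L$ we have $\partial_{jl}V=0$. Also $(\partial_kV)^2\le w_k$. Thus (A.7) gives
$$
\|\delta_Lu\|_\pi^2\le\sum_{k\in L}\|\delta_ku_k\|_\pi^2+\mathbb E|\nabla u|^2\le2\sum_{k\in L}\mathbb E[w_ku_k^2]+3\,\mathbb E|\nabla u|^2 .
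$$
Now (A.11), (A.12), Cauchy–Schwarz and Lemma A.3 imply
$$
\langle f,\delta_Lu\rangle_\pi^2\le C\mathcal E(f)\Big\{\sum_{k\in L}\mathbb E[w_ku_k^2]+\mathbb E|\nabla u|^2\Big\}\le CnK\,\mathcal E(f)\,\mathcal N(u).
$$
Adding the three blocks proves the lemma. ∎

### A.5 Completion of the Proof

We use the following consequence of the weighted Reilly formula (Kolesnikov and Milman, 2017). Let $\Omega$ be a smooth bounded convex domain, let $V$ and $\psi$ be smooth on its closure, and suppose $\psi$ has zero normal derivative. Then
$$
\int_\Omega\big(|\nabla^2\psi|^2+\nabla\psi^\top\nabla^2V\,\nabla\psi\big)e^{-V}\le\int_\Omega(\delta\nabla\psi)^2e^{-V}. \tag{A.13}
$$

The variance and the Dirichlet form are continuous on $L^2(\pi)$. It therefore suffices to consider a centered $f$ that differs from a function in $C_c^\infty(\Theta)$ by a constant.

*Constructing the field.* Put $\lambda=1/\kappa_1$. Exhaust $\Theta$ by increasing smooth bounded convex domains $\Omega_j$ with closures in $\Theta$. Let $\psi_j$ be the smooth solution of
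$$
\lambda\psi_j+\delta\nabla\psi_j=f\quad\text{in }\Omega_j
$$
with zero normal derivative. Squaring and integrating gives
$$
\int_{\Omega_j}\big\{\lambda^2\psi_j^2+2\lambda|\nabla\psi_j|^2+(\delta\nabla\psi_j)^2\big\}\,d\pi\le\|f\|_\pi^2 .
$$

Extend $\psi_j$ and its first two derivatives by zero. By this bound and (A.13), they converge weakly in $L^2(\pi)$ along a subsequence, to a function $\psi$ and its derivatives. The limit satisfies
$$
\lambda\,\mathbb E[\psi g]+\mathbb E[\nabla\psi\cdot\nabla g]=\mathbb E[fg] \tag{A.14}
$$
for all smooth $g$ with $g,\nabla g\in L^2(\pi)$. It is smooth by interior elliptic regularity. By weak lower semicontinuity, the field $u=\nabla\psi$ satisfies
$$
\mathbb E|u|^2\le\kappa_1\|f\|_\pi^2,\qquad \mathbb E\big[|\nabla u|^2+u^\top\nabla^2Vu\big]\le\|f\|_\pi^2 .
$$
If $\Lambda<\infty$, then $I=S\preceq(1+\Lambda)Q$, so (A.3) also gives $\mathbb E|u_\beta|^2\le(1+\Lambda)\|f\|_\pi^2$. The last bound in (A.3) now yields
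$$
\mathcal N(u)\le3\kappa\|f\|_\pi^2. \tag{A.15}
$$

Taking $g=1$ in (A.14) shows that $\psi$ is centered. Taking $g=\psi$ and using the Poincaré inequality gives $2\lambda\|\psi\|_\pi\le\|f\|_\pi$. Taking $g=f$ then gives
$$
\mathbb E[u\cdot\nabla f]\ge\tfrac12\|f\|_\pi^2. \tag{A.16}
$$

*Reducing to compact support.* Clip all coordinates of $u$ to a common interval $[-M,M]$, with $M$ so large that $u$ is unchanged on the support of $\nabla f$. Call the result $\bar u$. Clipping is a contraction that fixes zero, so the form of $H_i$ shows that $\mathcal N(\bar u)\le\mathcal N(u)$.

Let $\omega(x)=\min\{(x-1)_+,1\}$ and define
$$
\chi_t(\theta)=\omega(3-t|\theta|)\prod_{1<k<K}\omega(D_k/t).
$$
This function is Lipschitz and has compact support in $\Theta$. For small $t$, it equals one on the support of $\nabla f$.

Given $\gamma_{k-1}$, the event $D_k\le2t$ confines $n_k+1\ge3$ coordinates to intervals of length $2t$. By the Gaussian decay in (A.1), it has probability $O(t^3)$, with a constant depending on the data. Hence $\mathbb E|\nabla\chi_t|^2\to0$. As $\bar u$ is bounded and $0\le\chi_t\le1$,
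$$
\limsup_{t\to0}\mathcal N(\chi_t\bar u)\le\mathcal N(u).
$$

By mollification, Lemma A.5 applies to the compactly supported Lipschitz field $\chi_t\bar u$. For small $t$, we have $\langle f,\delta(\chi_t\bar u)\rangle_\pi=\mathbb E[u\cdot\nabla f]$. Letting $t\to0$ and using (A.15) and (A.16) gives
$$
\tfrac14\|f\|_\pi^4\le CnK\kappa\,\mathcal E(f)\,\|f\|_\pi^2 .
$$
This proves Theorem 3.3. ∎

## B Proof of Theorem 3.4

In Sections B.1 and B.2, constants depend only on $\varepsilon$ and the bound $B$ on $\kappa_0$. Let
$$
\ell_k=U_k+U_k'=\min_{i\in I_{k+1}}z_i-\max_{i\in I_k}z_i
$$
be the length of the interval from which $\gamma_k$ is redrawn.

### B.1 Many Cutpoints Take Short Steps

Let $J_0$ be the set of integers in $[K/2,3K/4]$. It is contained in $J$ and has at least $K/8$ elements. For $k\in J_0$, at least $\varepsilon n/4$ latent scores lie on each side of $\gamma_k$. Hence $\gamma_k^2\le4|z|^2/(\varepsilon n)$, and (A.1) and (A.2) give $\mathbb E\gamma_k^2\le C$.

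Put $M_k=n_k^{-1}\sum_{i\in I_k}(x_i^\top\beta)^2$ and $\bar D_k=\min(D_k,1)$. Define
$$
W_k=\gamma_k^2+M_k+M_{k+1}+K(\bar D_k+\bar D_{k+1}).
$$
We have $\sum_k\mathbb EM_k\le K\,\mathbb E|X\beta|^2/(\varepsilon n)\le CK$. Also,
$$
\sum_{k\in J_0}(\bar D_k+\bar D_{k+1})\le2+2(\gamma_{\max J_0}-\gamma_{\min J_0}).
$$
Therefore $\sum_{k\in J_0}\mathbb EW_k\le CK$. So there is a deterministic set $J_*\subseteq J_0$, of size $K_*\ge K/16$, on which $\mathbb EW_k\le C_1$.

Fix $k\in J_*$. With probability at least $3/4$, we have $W_k\le4C_1$. On this event, at least half of the indices $i\in I_k$ satisfy $|b_i|\le C$. For these indices,
$$
s_i\ge\varphi(b_i)/\bar D_k\ge cK .
$$
Thus $A_k\ge cn$, and likewise $B_k\ge cn$. The bounds $\alpha_k\le1/A_k$ and $\alpha_k'\le1/B_k$ from the proof of Lemma A.4 give $\mathbb E(\ell_k\mid\theta)\le C/n$ on this event. By Markov's inequality, $\Pi(\ell_k>t_0)\le1/2$ for some $t_0=C/n$.

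The function $\ell_k$ is concave on $\mathcal C$. By Prékopa's theorem, $t\mapsto\Pi(\ell_k>t)$ is log-concave, and it equals one at zero. Hence $\Pi(\ell_k>t)\le2^{-t/t_0}$ for $t\ge t_0$, and $\mathbb E\ell_k^2\le C/n^2$.

Take $f=\sum_{k\in J_*}\gamma_k$. The cutpoints are independent and uniform given $z$, so
$$
\mathcal E(f)=\frac1{12}\sum_{k\in J_*}\mathbb E\ell_k^2\le\frac{CK}{n^2}. \tag{B.1}
$$

### B.2 Variance of the Test Function

By (2) and (B.1), part (i) follows once we show that $\operatorname{Var}f\ge cK^2/n$.

*Free parametrization.* Adding a common number to all cutpoints and latent scores preserves $\mathcal C$. Conditional on a line in this direction, the added number is Gaussian with variance $1/n$. Hence $\operatorname{Var}f\ge K_*^2/n$.

*Anchored parametrization.* The function $f$ is homogeneous of degree one. The variance of a $\chi_N$ variable is bounded below by a universal constant. So (A.2) gives
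$$
\operatorname{Var}f\ge\operatorname{Var}(R)\,\mathbb E[(f/R)^2]=\frac{\operatorname{Var}R}{N}\,\mathbb Ef^2\ge\frac cn(\mathbb Ef)^2 .
$$
It remains to show that $\mathbb E\gamma_k\ge c$ for $k\in J_0$.

Write $t=\gamma_k>0$. Condition on $\beta$, on the scores in $I_1$, on the ratios to $t$ of all scores and cutpoints in $(0,t)$, and on the differences from $t$ of those above $t$. The conditional density of $t$ on $(0,\infty)$ is proportional to $t^\nu e^{-R^2/2}$, where
$$
\nu=n_2+\dots+n_k+k-2\ge\varepsilon n/4 .
$$
Each score has derivative in $[0,1]$ with respect to $t$, so $|\partial_t(R^2/2)|\le\sqrt n\,R$. Integrating the derivative of the density gives
$$
\nu\,\mathbb E[1/\gamma_k]\le\sqrt n\,\mathbb ER\le\sqrt3\,n .
$$
By Jensen's inequality, $\mathbb E\gamma_k\ge\varepsilon/(4\sqrt3)$. This proves part (i).

### B.3 Dependence on the Prior

Take category sizes differing by at most one, $p=1$, $x_i=1$ and $Q=n/\Lambda$. Then C1 holds, $n_k\ge n/(2K)$ and $\lambda_{\max}(XQ^{-1}X^\top)=\Lambda$.

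Under $\Pi$, the pair $(\gamma-\beta\mathbf 1,z-\beta\mathbf 1)$ is independent of $\beta\sim N(0,\Lambda/n)$. It has the law of the model without covariates, for which $\kappa_0=1$. Choose $J_*$ for that model. The lengths $\ell_k$ are invariant under translation, so (B.1) holds with a universal constant. By independence and Section B.2,
$$
\operatorname{Var}f\ge K_*^2(1+\Lambda)/n .
$$
Taking the ratio proves part (ii). ∎

## C Random Designs and the Collapsed Sampler

We use two published results. First, if a density is a log-concave function times the $N(0,\Sigma)$ density, then $\operatorname{Var}g\le\mathbb E[\nabla g^\top\Sigma\nabla g]$ (Brascamp and Lieb, 1976). Second, two log-concave probability measures at total variation distance at most $1/2$ have Poincaré constants within a universal factor (Milman, 2009, Theorems 1.5 and 5.5).

### C.1 Proof of Theorem 3.7

We work in the original coordinates. Constants depend only on $(K,B,\gamma^*)$.

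For a large constant $L$ and every unit vector $v$, the event $\{x_1^\top v\ge1,\ |x_1^\top\beta^*|\le L\}$ has probability at least $1/10$. On this event, every label has conditional probability bounded below. So there is $\varepsilon\in(0,1)$ with $\mathbb P(y_1=k,\ x_1^\top v\ge1)\ge2\varepsilon$ for all $k$ and $v$.

Halfspaces have VC dimension $p+1$. For $p\le cn$, the Vapnik–Chervonenkis inequality and the Gaussian operator norm bound give, with probability at least $1-Ce^{-cn}$,
$$
X^\top X\preceq9nI,\qquad \#\{i\in I_k:x_i^\top v\ge1\}\ge\varepsilon n\quad\text{for all }k\text{ and all unit }v. \tag{C.1}
$$
Assume (C.1) from now on. Taking $c$ small ensures $\varepsilon n\ge2$. Then C1 holds and $S\succ0$.

*Bounding $\kappa_0$.* Take a point of $\mathcal C$. If $\gamma_1\le0$, at least $\varepsilon n$ indices in $I_1$ have $z_i<0$ and $x_i^\top\beta\ge|\beta|$. If $\gamma_1>0$, at least $\varepsilon n$ indices in $I_K$ have $z_i>0$ and $x_i^\top\beta\le-|\beta|$. In either case $|z-X\beta|^2\ge\varepsilon n|\beta|^2$. Hence C2 holds with $\kappa_0\le9/\varepsilon$, and Theorem 3.4(i) gives $T_{\rm rel}\ge cn$.

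*Bounding $\kappa_1$.* Every cutpoint satisfies $\gamma_k^2\le|z|^2/(\varepsilon n)$. By (A.1), (A.2) and Markov's inequality, the convex set
$$
\Omega=\{\theta\in\Theta:|X\beta|^2<C_2n,\ \max_{k\in J}|\gamma_k|<C_2\}
$$
has posterior probability at least $1/2$ for large $C_2$.

At any $\theta\in\Omega$, all but $\varepsilon n/2$ observations satisfy $|x_i^\top\beta|\le\sqrt{2C_2/\varepsilon}$. Those with $y_i<K$ have $d_i^+\ge c$ by Lemma A.1(iii). Fix a direction $u$ and $k<K$. By (C.1), with the sign of $v$ chosen according to that of $u_k$, at least $\varepsilon n$ indices in $I_k$ satisfy
$$
(u_k-x_i^\top u_\beta)^2\ge u_k^2+|u_\beta|^2 .
$$
Therefore, on $\Omega$,
$$
u^\top\nabla^2Vu\ge u_\beta^\top Qu_\beta+\sum_{k<K}\sum_{i\in I_k}d_i^+(u_k-x_i^\top u_\beta)^2\ge c\Big(u_\beta^\top Su_\beta+\sum_ku_k^2\Big).
$$

In the coordinates $(S^{1/2}\beta,\gamma)$, the Brascamp–Lieb inequality bounds the Poincaré constant of $\pi(\cdot\mid\Omega)$ by $C$. Milman's theorem then gives $\kappa_1\le C$. Theorem 3.3 yields $T_{\rm rel}\le Cn$. ∎

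### C.2 Proof of Proposition 3.8

Normalize $S=I$, so that $X^\top X=I-Q$. The collapsed chain is the two-block Gibbs sampler for $(\beta,z)$. Its Dirichlet form at a function $f(\beta)$ is $\mathbb E\operatorname{Var}(f\mid z)$.

Put $g(z)=\mathbb E(f\mid z)$. Then $\nabla g=Xv$, where $v=\operatorname{Cov}(\beta,f\mid z)$ satisfies $|v|^2\le\operatorname{Var}(f\mid z)$. The marginal density of $z$ is a log-concave function times the $N(0,I+XQ^{-1}X^\top)$ density. Moreover,
$$
X^\top(I+XQ^{-1}X^\top)X=(I-Q)Q^{-1}\preceq\Lambda I .
$$
The Brascamp–Lieb inequality gives $\operatorname{Var}g\le\Lambda\,\mathbb E\operatorname{Var}(f\mid z)$. By the law of total variance,
$$
\operatorname{Var}f\le(1+\Lambda)\,\mathbb E\operatorname{Var}(f\mid z),
$$
which proves the proposition. ∎
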